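\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short construction of unions of orthonormal bases attaining the Gribonval--Nielsen bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spark of a dictionary governs the uniqueness of sparse representations. For a union of $q+1$ orthonormal bases, Gribonval and Nielsen bounded it from below in terms of the mutual coherence. Using exponential sums, Zhang and Ge showed that this bound is attained in $\R^{q^{2t}}$ for every $q=2^r$ and every $t\ge1$. We give a short combinatorial proof of their theorem. We take a family of lines that covers every point zero or two times, put signs on the lines so that they cancel, and only then complete the signed lines to orthonormal bases.
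\end{abstract}

\section{Introduction}
A basic task in compressed sensing is to write a signal $v\in\R^n$ as a combination of as few vectors as possible from a fixed redundant system. Two parameters of the system are commonly used to decide whether such a representation is unique.

\begin{definition}
A dictionary in $\R^n$ is a finite spanning family $D$ of unit vectors. Its mutual coherence $\mu(D)$ is the maximum of $|\langle u,v\rangle|$ over pairs of different members $u,v$ of $D$. Its spark $\eta(D)$ is the minimum size of a linearly dependent subfamily of $D$.
\end{definition}

A representation with fewer than $\eta(D)/2$ terms is always the unique sparsest one, and every dictionary satisfies $\eta(D)\ge1+1/\mu(D)$; see Donoho and Elad \cite{DE2003}. For a pair of orthonormal bases, Elad and Bruckstein \cite{EB2002} obtained $\eta(D)\ge2/\mu(D)$. For a union of $q+1$ orthonormal bases, Gribonval and Nielsen \cite{GN2003} obtained
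\begin{equation}\label{eq:GN}
\eta(D)\ge\Big(1+\frac1q\Big)\frac1{\mu(D)},
\end{equation}
and they left open whether equality can occur for $q\ge2$. Zhang and Ge \cite{ZG2024} put the question in the following form.

\begin{problem}\label{problem}
Determine the pairs $(n,d)$ such that some union of $d=q+1$ orthonormal bases of $\R^n$ gives equality in \eqref{eq:GN}.
\end{problem}

Shen, Yu, Shen and Li \cite{SYSL2022} found the first examples with $q\ge 2$, namely $(q^2,q+1)$ and $(q^4,q+1)$ for $q$ a power of $2$. Zhang and Ge then covered all even exponents.

\begin{theorem}[Zhang and Ge \cite{ZG2024}]\label{thm:main}
For all positive integers $r$ and $t$, with $q=2^r$, there is a union $D$ of $q+1$ orthonormal bases of $\R^{q^{2t}}$ such that $\mu(D)=q^{-t}$ and $\eta(D)=q^t+q^{t-1}$.
\end{theorem}

The proof in \cite{ZG2024} works with traces in the tower $\F_2\subseteq\F_q\subseteq\F_{q^t}\subseteq\F_{q^{2t}}$. The coherence comes from a quadratic exponential sum, the linear dependence from further character sums, and its length from the trace criterion for quadratic equations. In this paper we prove Theorem~\ref{thm:main} without extension fields, traces or character sums. Apart from solving a linear equation, the only algebra we need is that squaring is additive in $\F_q$.

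Our argument is closest to that of Shen et al.\ \cite{SYSL2022}. Like them, we obtain the bases by placing Hadamard matrices on the lines of a net, a method due to Wocjan and Beth \cite{WB2005}. The lines that carry our linear dependence are also known. For $t\le2$ they appear, with their pairing property, in \cite[Theorem II.4 and Lemma V.2]{SYSL2022}. For general $t$ they are dual to an arc of the kind introduced by Korchm\'aros and Mazzocca \cite{KM1990}, lifted from a hyperoval as in G\'acs and Weiner \cite{GW2003}. The simplification lies in the order of the choices. Shen et al.\ use one specially permuted Hadamard matrix on all lines, and must then establish identities among its entries that make the signs cancel. We choose cancelling signs first and fit a Hadamard matrix to each line afterwards. No sign identity remains to be checked, and all $t$ are treated at once.

Section~\ref{sec:pre} records two known facts, with their proofs. Section~\ref{sec:proof} contains the proof of Theorem~\ref{thm:main}.

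\section{Preliminaries}\label{sec:pre}
We call a vector of $\R^k$ \emph{flat} if all its entries are $\pm1/\sqrt k$. A \emph{flat basis} is an orthonormal basis consisting of flat vectors.

\begin{lemma}\label{lem:flat}
If $k=2^m$, then every flat vector of $\R^k$ belongs to a flat basis.
\end{lemma}
\begin{proof}
Sylvester's matrix, the $m$-th Kronecker power of $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, is orthogonal and has flat columns. Negating rows preserves both properties, and in this way the first column can be made equal to any given flat vector.
\end{proof}

The second fact is the Gribonval--Nielsen bound. It could simply be quoted, as it is in \cite{SYSL2022,ZG2024}; we prove it to keep the paper self-contained.

\begin{lemma}[{\cite[Lemma 3]{GN2003}}]\label{lem:GN}
Every union $D$ of orthonormal bases $B_0,\dots,B_q$ of $\R^n$, with $q\ge1$, satisfies \eqref{eq:GN}.
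\end{lemma}
\begin{proof}
Take a relation $\sum_{v\in D}c_vv=0$ with $\eta(D)$ nonzero coefficients, scaled so that $\sum_v|c_v|=1$. Put $s_i=\sum_{v\in B_i}|c_v|$. The Cauchy--Schwarz inequality gives $\sum_vc_v^2\ge1/\eta(D)$ and $\sum_{i\ne j}s_is_j=1-\sum_is_i^2\le q/(q+1)$. Therefore
\[
0=\Big\|\sum_vc_vv\Big\|^2\ge\sum_vc_v^2-\mu(D)\sum_{i\ne j}s_is_j\ge\frac1{\eta(D)}-\frac{q}{q+1}\,\mu(D).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Let $q=2^r$, let $V$ be the vector space $\F_q^t$, and put $k=|V|=q^t$. Write $x_1$ for the first coordinate of $x\in V$. We index the coordinates of $\R^{k^2}$ by the \emph{points} $(x,y)\in V\times V$. The \emph{lines} of slope $a\in\F_q$ and of slope $\infty$ are the sets
\[
L_{a,b}=\{(x,ax+b):x\in V\},\qquad L_{\infty,b}=\{(b,y):y\in V\}\qquad(b\in V).
\]
Each line $L$ has $k$ points, so the vectors that vanish outside $L$ form a copy $\R^L$ of $\R^k$. Given a flat basis $H_L$ of $\R^L$ for every line $L$, set
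\[
B_a=\bigcup_{b\in V}H_{L_{a,b}}\qquad(a\in\F_q\cup\{\infty\}).
\]
The first lemma is the argument of \cite[Theorem 3]{WB2005}. What matters here is that the bases $H_L$ need not be related to one another.

\begin{lemma}\label{lem:bases}
For every choice of the flat bases $H_L$, each $B_a$ is an orthonormal basis of $\R^{k^2}$, and $|\langle u,v\rangle|=1/k$ whenever $u\in B_a$, $v\in B_{a'}$ and $a\ne a'$.
\end{lemma}
\begin{proof}
A point $(x,y)$ lies on exactly one line of each slope, namely $L_{a,y-ax}$ for $a\in\F_q$, and $L_{\infty,x}$. So the lines of a given slope partition the points, and each $B_a$ is an orthonormal basis.

Two lines of different slopes share exactly one point. This is clear if one slope is $\infty$, and otherwise it holds because $ax+b=a'x+b'$ has a unique solution $x\in V$. Hence the sum defining $\langle u,v\rangle$ has exactly one nonzero term, which is $\pm1/k$.
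\end{proof}

Next we pick the lines that will carry a linear dependence. Call $L_{a,b}$, with $a\in\F_q$, \emph{marked} if $b_1=a^2$, and call $L_{\infty,b}$ \emph{marked} if $b_1=0$. There are $k/q$ marked lines of each of the $q+1$ slopes, so there are $k+k/q$ in all.

\begin{lemma}\label{lem:even}
Every point lies on exactly zero or two marked lines.
\end{lemma}
\begin{proof}
The line of slope $\infty$ through $(x,y)$ is marked if and only if $x_1=0$. The line of slope $a\in\F_q$ through $(x,y)$ is marked if and only if
\begin{equation}\label{eq:quad}
a^2+x_1a=y_1.
\end{equation}
Since $q$ is even, the map $a\mapsto a^2+x_1a$ is additive on $\F_q$, and its kernel is $\{0,x_1\}$. If $x_1\ne0$, then \eqref{eq:quad} has zero or two solutions, and the line of slope $\infty$ is not marked. If $x_1=0$, then the map is a bijection, so \eqref{eq:quad} has one solution, and the line of slope $\infty$ is the second marked line.
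\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At each point that lies on two marked lines, give the value $1/\sqrt k$ to one of the two lines and $-1/\sqrt k$ to the other, arbitrarily. By Lemma~\ref{lem:even}, every marked line $L$ receives a value at each of its points. These values form a flat vector $v_L\in\R^L$, and by construction
\[
\sum_{L\text{ marked}}v_L=0.
\]
By Lemma~\ref{lem:flat}, we can choose a flat basis $H_L$ of $\R^L$ for every line $L$, with $v_L\in H_L$ when $L$ is marked. Let $D$ be the union of the resulting sets $B_a$. By Lemma~\ref{lem:bases}, $D$ is a union of $q+1$ orthonormal bases of $\R^{q^{2t}}$, and $\mu(D)=1/k=q^{-t}$.

The vectors $v_L$ have different supports, so they are $k+k/q$ different members of $D$ with sum zero. Thus $\eta(D)\le k+k/q$. Lemma~\ref{lem:GN} gives the reverse inequality, and so $\eta(D)=q^t+q^{t-1}$.
\end{proof}

\begin{remark}
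The same proof settles further cases of Problem~\ref{problem}. It uses only three properties of $V$ and of the maps $x\mapsto ax$:
\begin{enumerate}
\item $V$ is an abelian group whose order $k$ is a power of $2$;
\item $x\mapsto ax-a'x$ is a bijection of $V$ for distinct $a,a'\in\F_q$;
\item $x\mapsto x_1$ is an additive map of $V$ onto $\F_q$ with $(ax)_1=ax_1$.
\end{enumerate}
For any $m\ge2r$, these hold for $V=\F_q\times\F_{2^{m-r}}$ with $a(x_1,x_2)=(ax_1,\iota(a)x_2)$, where $\iota:\F_q\to\F_{2^{m-r}}$ is any injective map. We obtain $2^r+1$ orthonormal bases of $\R^{4^m}$ whose union has coherence $2^{-m}$ and spark $2^m+2^{m-r}$. Hence \eqref{eq:GN} is attained for $(n,d)=(4^m,2^r+1)$ whenever $m\ge2r$, whether or not $r$ divides $m$.
\end{remark}

\end{document}
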